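\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Str}{Str}
\DeclareMathOperator{\Sdet}{Sdet}
\DeclareMathOperator{\diag}{diag}
\newtheorem*{theorem}{Theorem}
\numberwithin{equation}{section}

\title{\bf Duality of the supermatrix model with external source without angular integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Kimura's determinantal formula for ratios of characteristic polynomials in the Hermitian supermatrix model with an external source, and of the resulting Fourier duality.
The potential is an arbitrary smooth function, and the integrals, which diverge in general, are read as generalized functions of the source.
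A triangular substitution removes the odd entries, and an integration by parts removes the even off-diagonal entries.
Neither a diagonalization Jacobian nor any version of the Harish-Chandra--Itzykson--Zuber formula is needed.
Where the kernels are smooth, we also derive the Toda equations of the equal parameter limit, with a correction to the one-dimensional equation.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Matrix integrals are among the few interacting models whose generating functions can be found exactly.
For an $N\times N$ Hermitian matrix the generating function is
\begin{equation}
 \cZ_N(A)=\int dX\, e^{-\frac1\hbar\Tr W(X)+\Tr XA}\, ,
\end{equation}
and it reduces to a determinant of one-dimensional integrals.
Br\'ezin and Hikami~\cite{BH} found that, in the Gaussian model, the eigenvalues of the source $A$ can be traded for the arguments of inserted characteristic polynomials.
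Desrosiers and Eynard~\cite{DE} carried this duality over to Gaussian supermatrices.

Kimura~\cite{K} treated Hermitian supermatrices with an arbitrary potential.
His main result expresses the average of a ratio of characteristic polynomials, in the presence of a source, as a single determinant.
The duality then becomes a Fourier transformation, and Toda equations follow from Jacobi's identity.

The difficult part is the passage from the matrix entries to the eigenvalues.
In~\cite{K} this is done by quoting the Jacobian for diagonalizing a supermatrix and the $\U(N|M)$ version of the Harish-Chandra--Itzykson--Zuber (HCIZ) formula~\cite{HC,IZ}.
The latter has been derived from the heat equation~\cite{G1,AMU}, from Gelfand--Tsetlin coordinates~\cite{G2}, from radial Laplacians~\cite{KKG}, and by localization on the supergroup~\cite{BG}.
Porubov~\cite{P} recently sketched a derivation from the explicit invariant integral of~\cite{CZ}.
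Each of these routes leaves a further task.
The diagonalization is singular where a bosonic and a fermionic eigenvalue meet, so one must decide whether boundary terms appear~\cite{Ki}.

In this paper we stay with the matrix entries and introduce no angular variables.
In Sec.~\ref{sec:source} we reach the eigenvalue integral by two short computations, both based on conjugation by a block triangular matrix.
They use only the rules of Berezin integration, integration by parts and elementary Fourier analysis.
In particular, they do not use the ordinary HCIZ formula or Weyl's integration formula.
In Sec.~\ref{sec:ch_poly} we deduce the determinantal formula and the duality for every smooth potential, as identities of generalized functions.
In Sec.~\ref{sec:integrable} we obtain the Toda equations wherever the kernels are smooth.

Both computations have antecedents.
The first is an odd analogue of the change of variables in Harish-Chandra's parabolic descent.
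Its outcome corresponds to a differential operator that Kieburg~\cite[Eq.~(45)]{Ki} extracted from the supermatrix Bessel function.
The second applies the localization principle~\cite{DH,W} to the flat space of matrices, one row at a time.
Its outcome is classical~\cite{HC}, and is known in random matrix theory as the derivative principle~\cite{KZ}.
Triangular matrices were used for unitary integrals, in a different way, in~\cite{EP}.
Our contribution is the direct proof of these two reductions.
The subsequent use of the Cauchy and Jacobi identities follows~\cite{K}.

\section{Partition function with external source}\label{sec:source}

Let $W:\R\to\mathbb{C}$ be smooth and let $\hbar\neq0$.
The partition function is\footnote{For a non-polynomial $W$, cut it off outside an interval containing the spectra of $X$ and $Y$, and write it as a Fourier integral of the functions $e^{\ii sx}$. Then $W(Z)$ is the same integral of $e^{\ii sZ}$.}
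\begin{equation}
 \cZ_{N,M}=\int dZ\, e^{-\frac1\hbar\Str W(Z)+\Str ZC}\, ,\qquad
 Z=\begin{pmatrix}X&\xi\\ \eta&Y\end{pmatrix},\quad
 C=\begin{pmatrix}A&0\\0&B\end{pmatrix}.
\end{equation}
Here $X$ and $Y$ are Hermitian of sizes $N$ and $M$, and the entries of $\xi$ and $\eta=\xi^\dagger$ are independent Grassmann variables.
The eigenvalues of $X,Y,A,B$ are $x_i,y_j,a_i,b_j$.

The measure $dZ=dX\,dY\,d\xi\,d\eta$ is flat.
Each complex entry above the diagonal is integrated with $d\mathrm{Re}\,d\mathrm{Im}/\pi$ in $X$, and with $-d\mathrm{Re}\,d\mathrm{Im}/\pi$ in $Y$.
Each odd pair is normalized by $\int d\xi_{ij}\,d\eta_{ji}\,e^{-c\,\xi_{ij}\eta_{ji}}=c$.
We write
\begin{equation}
 \Delta_N(x)=\prod_{i<j}(x_j-x_i)\, ,\qquad
 \Delta_{N,M}(x;y)=\frac{\Delta_N(x)\,\Delta_M(y)}{\prod_{i,j}(x_i-y_j)}\, .
\end{equation}

Let $F(Z)$ be a polynomial in $\xi,\eta$ with smooth coefficients, extended to nilpotent shifts of $X,Y$ by Taylor's formula.
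We call $F$ \emph{invariant} if it has two properties:
\begin{itemize}
\item $F(T^{-1}ZT)=F(Z)$ for $T=\left(\begin{smallmatrix}1&0\\ \theta&1\end{smallmatrix}\right)$, where $\theta$ is any odd $M\times N$ matrix.
\item At $\eta=0$ it reduces to a function $F_0(X,Y)$ of the eigenvalues of $X$ and $Y$ alone.
\end{itemize}
The weight $e^{-\frac1\hbar\Str W(Z)}$ has these properties, as does $\Sdet(\lambda-Z)^{\pm1}$ for $\lambda\notin\R$.
We shall prove that every invariant $F$ satisfies
\begin{equation}
 \int dZ\,F(Z)\,e^{\Str ZC}
 =\frac1{\Delta_{N,M}(a;b)}\int d^Nx\,d^My\;
 \Delta_{N,M}(x;y-\ii0)\,F_0(x,y)\,e^{a\cdot x-b\cdot y}\, .
 \label{reduction}
\end{equation}

Neither side converges in general, so we use the Fourier transform of generalized functions~\cite{GS}, which requires no growth condition.
Every smooth compactly supported $g(X,Y)$ can be written as
\begin{equation}
 g(X,Y)=\int dA\,dB\;h(A,B)\,e^{\Tr XA-\Tr YB}\, ,
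 \label{test}
\end{equation}
with $A,B$ anti-Hermitian and $h$ rapidly decreasing.
\emph{An identity such as \eqref{reduction} means that its two sides have the same average against every such $h$.}
On the left this average is the convergent integral $\int dZ\,Fg$.
On the right, $\ii0$ stands for $\ii\epsilon$, with $\epsilon\downarrow0$ after averaging, and each eigenvalue integral carries a cutoff $\chi\in C_c^\infty(\R)$.
We take $\chi=1$ on the spectra of all $(X,Y)$ in the support of $g$.
Other readings of the integral are discussed after the proof.

\subsection*{Odd entries}

For $\epsilon>0$, the linear map $\zeta\mapsto\zeta X-Y\zeta+\ii\epsilon\zeta$ on $M\times N$ matrices has inverse determinant
\begin{equation}
 \rho_\epsilon(X,Y)=\prod_{i,j}\frac1{x_i-y_j+\ii\epsilon}
 =\int_{\mathbb{C}^{M\times N}}\frac{d\zeta}{(\ii\pi)^{NM}}\;
 e^{\ii\Tr\zeta^\dagger(\zeta X-Y\zeta+\ii\epsilon\zeta)}\, .
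 \label{rho}
\end{equation}
Thus $\int\rho_\epsilon\,\varphi$ is, up to a constant, the integral over $\zeta$ of $e^{-\epsilon\Tr\zeta^\dagger\zeta}\,\hat\varphi(\zeta^\dagger\zeta,-\zeta\zeta^\dagger)$, where $\hat\varphi$ is the Fourier transform of the test function $\varphi$.
Since $\hat\varphi$ decreases rapidly, dominated convergence gives:
\begin{equation}
 \text{if $\varphi_\epsilon\to\varphi_0$ in $C_c^\infty$, then }
 \lim_{\epsilon\downarrow0}\int dX\,dY\,\rho_\epsilon\,\varphi_\epsilon
 \text{ exists and depends only on $\varphi_0$.}
 \label{limit}
\end{equation}

In $\int dZ\,Fg$ we now change variables from $\eta$ to $\theta$, at fixed $X,Y,\xi$, by
\begin{equation}
 \eta=\theta X-Y\theta+\theta\xi\theta+\ii\epsilon\,\theta\, .
 \label{substitution}
\end{equation}
This makes $Z$ block triangular, up to conjugation and a term of order $\epsilon$:
\begin{equation}
 T^{-1}ZT=\begin{pmatrix}\tilde X&\xi\\ \ii\epsilon\theta&\tilde Y\end{pmatrix},\qquad
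 \tilde X=X+\xi\theta\, ,\quad \tilde Y=Y-\theta\xi\, .
\end{equation}
A variation $\dot\theta$ in \eqref{substitution} produces $\dot\eta=\dot\theta\tilde X-\tilde Y\dot\theta+\ii\epsilon\dot\theta$.
The substitution is therefore invertible.
Odd variables transform with the inverse Jacobian~\cite{B}, so $d\eta=\rho_\epsilon(\tilde X,\tilde Y)\,d\theta$.

Next we shift $X$ by $-\xi\theta$ and $Y$ by $\theta\xi$.
This leaves the integral unchanged, because the additional terms of the finite Taylor expansion are derivatives of compactly supported functions.
For every $\epsilon>0$ we obtain
\begin{equation}
 \int dZ\,Fg=\int dX\,dY\,d\xi\,d\theta\;\rho_\epsilon(X,Y)\,
 F\begin{pmatrix}X&\xi\\ \ii\epsilon\theta&Y\end{pmatrix}
 g(X-\xi\theta,Y+\theta\xi)\, .
 \label{shifted}
\end{equation}
As $\epsilon\downarrow0$, \eqref{limit} lets us replace $F$ by $F_0(X,Y)$.
We may also insert $\det\chi(X)\det\chi(Y)$, which equals one on the support of $g$.
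The odd variables now occur only in $g$, and for each exponential in \eqref{test} their integral is Gaussian:
\begin{equation}
 \int d\xi\,d\theta\;e^{-\Tr\xi\theta A-\Tr\theta\xi B}=\prod_{i,j}(a_i-b_j)\, .
\end{equation}
Hence, in the sense fixed above,
\begin{equation}
 \int dZ\,F\,e^{\Str ZC}=\prod_{i,j}(a_i-b_j)\int dX\,dY\;G(X,Y)\,e^{\Tr XA-\Tr YB}\, ,
 \label{odd}
\end{equation}
where $G=\rho_\epsilon F_0\det\chi(X)\det\chi(Y)$.
This function is smooth, compactly supported, and unitarily invariant in each argument.
In particular we may take $A$ and $B$ diagonal on the right.

\subsection*{Even entries}

Let $G(X)$ be any smooth, compactly supported, unitarily invariant function, and let $A$ be complex diagonal.
We separate the last row and column, and introduce a parameter $t\ge0$:
\begin{equation}
 X=\begin{pmatrix}X'&v\\ v^\dagger&z\end{pmatrix},\qquad
 A=\begin{pmatrix}A'&0\\0&a_N\end{pmatrix},\qquad
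 K=(a_N-A')+t\,(z-X')\, .
\end{equation}
We claim that
\begin{equation}
 I(t)=\int dX\;G(X)\,e^{\Tr XA-t\,v^\dagger v}\det K
 \label{interpolation}
\end{equation}
does not depend on $t$.

Write $\det K=\int d\gamma\,d\psi\,e^{\gamma K\psi}$, with an odd row $\gamma$ and an odd column $\psi$.
The exponent in \eqref{interpolation} becomes $E=\Tr XA-t\,v^\dagger v+\gamma K\psi$.
Define an odd derivation by $\delta X=\left[\left(\begin{smallmatrix}0&0\\ \gamma&0\end{smallmatrix}\right),X\right]$, $\delta\psi=v$ and $\delta\gamma=0$.
In components,
\begin{equation}
 \delta X'=-v\gamma\, ,\qquad \delta z=\gamma v\, ,\qquad
 \delta v=0\, ,\qquad \delta v^\dagger=\gamma(X'-z)\, .
\end{equation}
On functions of $X$, the coefficient of each $\gamma_j$ in $\delta$ is a complex combination of generators of unitary conjugation.
These annihilate $G$ and preserve $dX$.
The remaining part $\sum_jv_j\,\partial/\partial\psi_j$ is a total Berezin derivative.
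So $\delta G=0$, and $\delta$ of any compactly supported function has integral zero.

Since $\gamma v$ is an odd scalar, $\gamma\,\delta K=t\,[\gamma(\gamma v)+(\gamma v)\gamma]=0$.
Therefore $\delta(\gamma K\psi)=-\gamma Kv$, which cancels $\delta(\Tr XA-t\,v^\dagger v)=\gamma Kv$.
We have
\begin{equation}
 \delta E=0\, ,\qquad
 \partial_tE=-v^\dagger v+\gamma(z-X')\psi=-\delta(v^\dagger\psi)\, .
\end{equation}
It follows that $I'(t)=-\int dX\,d\gamma\,d\psi\;\delta\big(v^\dagger\psi\,G\,e^{E}\big)=0$, as claimed.

Now rescale $v\to v/\sqrt t$, which turns $\det K$ into $\det(K/t)$, and let $t\to\infty$.
By dominated convergence, $I(0)=I(\infty)$ reads
\begin{equation}
 \det(a_N-A')\int dX\,G\,e^{\Tr XA}
 =\int dX'\,dz\;G(X'\oplus z)\det(z-X')\,e^{\Tr X'A'+za_N}\, .
\end{equation}
For fixed $z$, the function $G(X'\oplus z)\det(z-X')$ satisfies our hypotheses in size $N-1$.
Induction gives
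\begin{equation}
 \Delta_N(a)\int dX\,G(X)\,e^{\Tr XA}=\int d^Nx\;\Delta_N(x)\,G(\diag x)\,e^{a\cdot x}\, .
 \label{even}
\end{equation}
Apply this in \eqref{odd} to $X$ with source $A$, and to $Y$ with source $-B$.
The sign included in $dY$ converts $\Delta_M(-b)$ into $\Delta_M(b)$.
This proves \eqref{reduction}.

The result includes both readings of the integral proposed in~\cite{K}.
For a real polynomial $W$ and imaginary $\hbar$, the integrand grows at most polynomially, and the left side is the Fresnel integral, that is, the usual tempered Fourier transform.
The identity also holds order by order in the couplings of $W$, because every Taylor coefficient of the weight is invariant.

No averaging is needed when the integrals converge well.
Suppose that $X$ and $Y$ are displaced from the Hermitian matrices by $+\ii\kappa$ and $-\ii\kappa$, with $\kappa>0$, and that $Fe^{\Str ZC}$ decreases rapidly there with all its derivatives.
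The same proof, with $\epsilon=0$, $\chi=1$ and $g=e^{\Str ZC}$, gives \eqref{reduction} pointwise, with $x$ and $y$ on the displaced lines.
For $W=x^3$ and $\hbar=\ii$, for example, this applies to all complex sources.
If $M=0$, one may take $\kappa=0$.

\subsection*{Determinantal formula}

For $n\ge m$ we have the Cauchy--Vandermonde identity~\cite{BF}
\begin{equation}
 \det\begin{pmatrix}s_i^{k-1}\\ (s_i-u_j)^{-1}\end{pmatrix}
 =\sigma_{n,m}\,\Delta_{n,m}(s;u)\, ,\qquad
 \sigma_{n,m}=(-1)^{nm-m(m+1)/2}\, ,
 \label{cauchy}
\end{equation}
with columns $i\le n$ and rows $k\le n-m$ and $j\le m$.
To check it, multiply column $i$ by $\prod_j(s_i-u_j)$.
The determinant becomes an antisymmetric polynomial of degree less than $n$ in each $s_i$, hence a multiple of $\Delta_n(s)$.
The ratio $\sigma_{n,m}$ is thus independent of $s$.
The residue at $s_n=u_m$ gives $\sigma_{n,m}=(-1)^{n-1}\sigma_{n-1,m-1}$, and $\sigma_{n,0}=1$.

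Take $N\ge M$ and insert \eqref{cauchy} in \eqref{reduction}.
In each term of the determinant, every integration variable occurs in exactly one factor.
We may therefore integrate entry by entry, and find
\begin{equation}
 \cZ_{N,M}=\frac{\sigma_{N,M}}{\Delta_{N,M}(a;b)}
 \det\begin{pmatrix}Q_{k-1}(a_i)\\ R(a_i;b_j)\end{pmatrix},
 \label{partition}
\end{equation}
where
\begin{equation}
 Q_k(a)=\int dx\;x^k\,e^{-\frac1\hbar W(x)+ax}\, ,\qquad
 R(a;b)=\int dx\,dy\;\frac{e^{-\frac1\hbar W(x)+\frac1\hbar W(y)+ax-by}}{x-y+\ii0}\, .
\end{equation}

As a check, take $N=M=1$ and $W=x^2/2$.
Since $\Str Z^2=x^2-y^2+2\xi\eta$, direct integration gives $\cZ_{1,1}=\hbar^{-1}\int dx\,dy\,F_0\,e^{ax-by}$.
An integration by parts with $\partial_x+\partial_y$ shows that $(a-b)R(a;b)$ has the same value, as \eqref{partition} requires.

\section{Characteristic polynomials and duality}\label{sec:ch_poly}

We turn to the main object of~\cite{K},
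\begin{equation}
 \Psi_{N,M;p,q}(a,b;\lambda,\mu)=\int dZ\;e^{-\frac1\hbar\Str W(Z)+\Str ZC}\,
 \frac{\prod_{\alpha=1}^p\Sdet(\lambda_\alpha-Z)}{\prod_{\beta=1}^q\Sdet(\mu_\beta-Z)}\, .
\end{equation}
The $\lambda_\alpha$ and $\mu_\beta$ are taken off the real axis, so that the integrand has no poles.
Real values are reached as boundary values.

Put $n=N+p$ and $m=M+q$.
Formula \eqref{reduction} applies, and the rational part of $F_0$ simply enlarges $\Delta_{N,M}$:
\begin{equation}
 \Delta_{N,M}(x;y)\,
 \frac{\prod_{\alpha,i}(\lambda_\alpha-x_i)\prod_{\beta,j}(\mu_\beta-y_j)}
      {\prod_{\alpha,j}(\lambda_\alpha-y_j)\prod_{\beta,i}(\mu_\beta-x_i)}
 =(-1)^{Nq}\,\frac{\Delta_{n,m}(x,\lambda;y,\mu)}{\Delta_{p,q}(\lambda;\mu)}\, .
\end{equation}
We use this with $y-\ii\epsilon$ in place of $y$.
By \eqref{limit}, making that replacement in the rational part of $F_0$ does not affect the limit of \eqref{shifted}.
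With the abbreviation $w(x;y)=\prod_ie^{-\frac1\hbar W(x_i)}\prod_je^{\frac1\hbar W(y_j)}$, we get
\begin{equation}
 \Psi_{N,M;p,q}=\frac{(-1)^{Nq}}{\Delta_{N,M}(a;b)\,\Delta_{p,q}(\lambda;\mu)}
 \int d^Nx\,d^My\;\Delta_{n,m}(x,\lambda;y-\ii0,\mu)\,w(x;y)\,e^{a\cdot x-b\cdot y}\, .
 \label{eigenvalues}
\end{equation}
We apply \eqref{cauchy} and again integrate entry by entry.
Besides $Q_k$ and $R$, this produces the kernels
\begin{equation}
 S_{\rm L}(a;\mu)=\int dx\;\frac{e^{-\frac1\hbar W(x)+ax}}{x-\mu}\, ,\qquad
 S_{\rm R}(\lambda;b)=\int dy\;\frac{e^{\frac1\hbar W(y)-by}}{\lambda-y}\, ,
\end{equation}
and completes the proof of Kimura's formula, including its sign.

\begin{theorem}
Let $W$ be smooth, let $\hbar\ne0$, and let the $\lambda_\alpha,\mu_\beta$ be distinct and non-real.
If $n=N+p\ge m=M+q$, then, as generalized functions of the source in the sense of Sec.~\ref{sec:source},
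\begin{equation}
 \Psi_{N,M;p,q}=\frac{(-1)^{Nq}\,\sigma_{n,m}}{\Delta_{N,M}(a;b)\,\Delta_{p,q}(\lambda;\mu)}
 \det\begin{pmatrix}
 Q_{k-1}(a_i)&\lambda_\alpha^{k-1}\\
 R(a_i;b_j)&S_{\rm R}(\lambda_\alpha;b_j)\\
 S_{\rm L}(a_i;\mu_\beta)&(\lambda_\alpha-\mu_\beta)^{-1}
 \end{pmatrix}.
 \label{main}
\end{equation}
The columns are indexed by $i\le N$ and $\alpha\le p$, and the rows by $k\le n-m$, $j\le M$ and $\beta\le q$.
\end{theorem}

This covers the range $n>m$ assumed in~\cite{K}.
For $n<m$, formula \eqref{eigenvalues} still holds, and one applies \eqref{cauchy} through $\Delta_{n,m}(s;u)=(-1)^{nm}\Delta_{m,n}(u;s)$.
In the convergent situations of Sec.~\ref{sec:source}, with $\lambda_\alpha,\mu_\beta$ off the contours, \eqref{main} holds pointwise.

For the duality we remove the prefactor and attach weights to the characteristic polynomials:
\begin{equation}
 \Phi_{N,M;p,q}(a,b;\lambda,\mu)
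 =\Delta_{N,M}(a;b)\,\Delta_{p,q}(\lambda;\mu)\,w(\lambda;\mu)\,\Psi_{N,M;p,q}\, .
\end{equation}
Here $\Delta_{N,M}\Delta_{p,q}\Psi$ denotes $(-1)^{Nq}$ times the integral in \eqref{eigenvalues}, with $\lambda_\alpha$ approaching the real axis from above and $\mu_\beta$ from below.
These boundary values exist, because each term of \eqref{cauchy} is a product of monomials and distributions $(s-u+\ii0)^{-1}$ in separate variables.

Thus $(-1)^{Nq}\Phi_{N,M;p,q}$ is the Fourier transform in $(x,y)$ of the distribution
\begin{equation}
 \Omega(x,\lambda;y,\mu)=\Delta_{n,m}(x,\lambda;y-\ii0,\mu-\ii0)\,w(x;y)\,w(\lambda;\mu)\, .
\end{equation}
Exchanging $(x,y)$ with $(\lambda,\mu)$ multiplies $\Omega$ by $(-1)^{Np+Mq}$.
Hence the transform of $\Omega$ in $(\lambda,\mu)$ is $(-1)^{Mp+Np+Mq}\Phi_{p,q;N,M}$.
Computing the full transform of $\Omega$ in the two orders, we obtain the duality
\begin{multline}
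 \int d^p\lambda\,d^q\mu\;e^{a'\cdot\lambda-b'\cdot\mu}\,\Phi_{N,M;p,q}(a,b;\lambda,\mu)\\
 =(-1)^{(N+M)(p+q)}\int d^Nx\,d^My\;e^{a\cdot x-b\cdot y}\,\Phi_{p,q;N,M}(a',b';x,y)\, .
 \label{duality}
\end{multline}
It is an identity of generalized functions, valid for every smooth $W$ and all $N,M,p,q$.

This is the explicit form of the equality up to Fourier transformation in~\cite{K}.
Entry by entry, it sends the weighted monomial $\lambda^k$ to $Q_k$.
It sends the weighted kernel $(\lambda-\mu)^{-1}$ to $S_{\rm L}$, $S_{\rm R}$ or $R$, according to whether $\lambda$, $\mu$ or both are transformed.
In particular the weight $e^{-W/\hbar}$ goes to $Q_0$, which is how we read the transformed potential mentioned in~\cite{K}.

\section{Toda equations}\label{sec:integrable}

In this section the kernels are convergent integrals or tempered distributions, and we work on an open set where they are smooth functions.
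Let the parameters in each family tend to a common value $a$, $b$, $\lambda$ or $\mu$.
By Taylor's formula, the right side of \eqref{main} tends to
\begin{equation}
 (-1)^{Nq}\sigma_{n,m}\,\frac{(a-b)^{NM}(\lambda-\mu)^{pq}}{c_N\,c_M\,c_p\,c_q}\;\tau\, ,
 \qquad c_N=\prod_{k=0}^{N-1}k!\, .
\end{equation}
Here $\tau=\tau_{N,M;p,q}$ is the determinant in \eqref{main} at the common values, with $\partial_a^{i-1}$ and $\partial_\lambda^{\alpha-1}$ applied to the columns and $\partial_b^{j-1}$ and $\partial_\mu^{\beta-1}$ to the rows.

Label the column blocks by $s\in\{a,\lambda\}$ and the row blocks by $r\in\{k,b,\mu\}$.
Raising the index of the last column of block $s$ by one turns $\tau$ into $\partial_s\tau$, since differentiating any other column of the block repeats a column.
Raising the last row of block $r$ turns $\tau$ into $D_r\tau$, where
\begin{equation}
 D_b=\partial_b\, ,\qquad D_\mu=\partial_\mu\, ,\qquad
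 D_k=\partial_a+\partial_b+p\lambda-q\mu\, .
\end{equation}

Only $D_k$ needs an argument.
Write \eqref{cauchy} with one more variable $s_{n+1}$, and compare the two leading powers as $s_{n+1}\to\infty$.
This shows that raising the highest monomial multiplies the determinant by $\sum_is_i-\sum_ju_j$.
Under the integral in \eqref{eigenvalues}, this factor acts as $\sum\partial_{a_i}+\sum\partial_{b_j}+\sum\lambda_\alpha-\sum\mu_\beta$.
The operator commutes with division by the four Vandermonde determinants, and becomes $D_k$ in the limit.

Choose nonempty blocks $s$ and $r$, and let $\tau^\pm$ be the determinant with one more, or one fewer, column and row in these blocks.
Jacobi's identity states that
$H\,H^{r_1r_2}_{s_1s_2}=H^{r_1}_{s_1}H^{r_2}_{s_2}-H^{r_1}_{s_2}H^{r_2}_{s_1}$
for any determinant $H$, where the indices mark deleted rows $r_1<r_2$ and columns $s_1<s_2$.
Applied to $\tau^+$ and the last two lines of each chosen block, it gives six equations:
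\begin{equation}
 \tau^+\tau^-=\tau\,\partial_s(D_r\tau)-(\partial_s\tau)(D_r\tau)\, .
\end{equation}
The four with $r=b,\mu$ are two-dimensional Toda equations, and agree with the first four bilinear equations listed in~\cite{K} for this determinant.
The two with $r=k$ take the place of the last two.

For the partition function, $p=q=0$, we find where $\tau_{N,M}\ne0$ that
\begin{align}
 \frac{\tau_{N+1,M+1}\,\tau_{N-1,M-1}}{\tau_{N,M}^2}
 &=\partial_a\partial_b\log\tau_{N,M} &&(N\ge M\ge1)\, ,\\
 \frac{\tau_{N+1,M}\,\tau_{N-1,M}}{\tau_{N,M}^2}
 &=\partial_a(\partial_a+\partial_b)\log\tau_{N,M} &&(N>M)\, .
 \label{toda1}
\end{align}
In~\cite{K}, equation \eqref{toda1} is stated with $\partial_a^2$ alone.
That is correct for $M=0$, but the mixed derivative cannot be dropped in general.
For $W=x^2/2$ and imaginary $\hbar$, the check at the end of Sec.~\ref{sec:source} gives $R\propto e^{\hbar(a^2-b^2)/2}/(a-b)$ for $a\neq b$, while $Q_0\propto e^{\hbar a^2/2}$.
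Then $\tau_{2,1}=-Q_0R/(a-b)$, and $\partial_a\partial_b\log\tau_{2,1}=-2/(a-b)^2\ne0$.

\section{Discussion}

The determinantal formula and the duality follow from the substitution \eqref{substitution}, the constancy of \eqref{interpolation}, and the Cauchy identity.
Diagonalization produces the square of $\Delta_{N,M}(x;y)$, one power of which must then be cancelled by a group integral.
Triangular conjugation involves only half of the off-diagonal directions, and produces the required first power at once.

The proof also shows that the Hermitian contour gives no boundary terms at $x_i=y_j$, since \eqref{substitution} is invertible everywhere for $\epsilon>0$.
This depends on the bosonic and fermionic contours being parallel.
After a Wick rotation of $Y$ they cross, and no small shift separates them.
The formula then acquires Efetov--Wegner terms~\cite{Ki}.
That is a different integral, and we have not treated it here.

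\end{document}
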